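# A finite step lowers the barrier: sharp escape and mixing exponents for proximal Langevin sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long the Proximal Stochastic Gradient Langevin Algorithm (PSGLA) takes to move between the modes of a potential $V=f+g$ when its step size $\gamma$ is fixed. At temperature $\varepsilon$, the Langevin diffusion crosses a barrier of height $\Delta$ in time about $e^{\Delta/\varepsilon}$. We prove that PSGLA needs about $e^{H_\gamma/\varepsilon}$ iterations, where
$$\Big(1-\tfrac{\gamma}{2}(L_f+\rho)\Big)\Delta\le H_\gamma<(1-\gamma\mu_f)\Delta .$$
Here $f$ has curvature in $[\mu_f,L_f]$, and $g$ is $\rho$-weakly convex and possibly non-smooth. Both factors are optimal when $L_f<\rho$. For convex $f$, PSGLA therefore leaves every mode exponentially faster than the diffusion it discretizes. The Unadjusted Langevin Algorithm (ULA) also lowers every barrier, but on a smooth potential its gain has order $\gamma^2$, whereas PSGLA typically gains order $\gamma$. Finally, we prove a dimension-free, non-asymptotic mixing bound for PSGLA. Its exponent is optimal and strictly smaller than that of the diffusion.

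## 1 Introduction

Sampling a law $\pi\propto e^{-V/\varepsilon}$ on $\mathbb R^d$ is slow when $V$ has several wells. For smooth $V$, the Langevin diffusion
$$\mathrm dx_t=-\nabla V(x_t)\,\mathrm dt+\sqrt{2\varepsilon}\,\mathrm dw_t \tag{1}$$
obeys the Arrhenius law: it leaves a well of depth $\Delta$ after a time $e^{(\Delta+o(1))/\varepsilon}$ as $\varepsilon\to0$ [2]. In practice one runs a discretization such as ULA,
$$X_{k+1}=X_k-\gamma\nabla V(X_k)+\sqrt{2\gamma\varepsilon}\,Z_{k+1}, \tag{2}$$
with independent standard Gaussian vectors $Z_k$. For a composite potential $V=f+g$, one may instead run PSGLA [3, 4],
$$X_{k+1}=\mathsf{Prox}_{\gamma g}\big(X_k-\gamma\nabla f(X_k)+\sqrt{2\gamma\varepsilon}\,Z_{k+1}\big). \tag{3}$$

Renaud, De Bortoli, Leclaire and Papadakis [1] analyse (3) for non-convex potentials by viewing it as a perturbation of (2). Their convergence rate is thus inherited from ULA. Yet in their experiments PSGLA finds modes that ULA misses, and they leave the explanation open.

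A perturbation argument treats the step size only as a source of error. We ask instead: **what does a fixed step do to the energy barrier?** For convex $f$, we show that it always lowers it, and we bound the reduction sharply (Table 1).

Small $\varepsilon$ describes well-separated modes. Indeed, $X_k/\sqrt\varepsilon$ is the unit-temperature algorithm of [1] for the potential $V(\sqrt\varepsilon\,\cdot)/\varepsilon$, with the same step size and curvature constants.

| | Escape exponent divided by $\Delta$ | Worst-case mixing exponent |
|---|---|---|
| Diffusion [2, 5] | $1$ | $\rho_VR^2/8$ |
| PSGLA [1] | not studied | inherited from ULA |
| ULA, this paper | in $\big[1-\frac\gamma2\frac{L_V\rho_V}{L_V+\rho_V},\,1\big)$ | not studied |
| PSGLA, this paper | in $\big[1-\frac\gamma2(L_f+\rho),\,1-\gamma\mu_f\big)$ | $\big(1-\frac\gamma2(\mu_f+\rho)\big)\rho_VR^2/8$ |

*Table 1: An exponent $H$ corresponds to a time $e^{(H+o(1))/\varepsilon}$. The constants are defined in Sections 2 and 3.*

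### 1.1 Contributions

**(1)** We prove sharp two-sided bounds on the escape exponent of PSGLA, in any dimension and without smoothness of $g$ (Theorem 1 and Proposition 2). **(2)** We prove the corresponding bounds for ULA (Theorem 2), and give conditions under which PSGLA is exponentially faster (Corollary 1). **(3)** We identify the mixing exponent of bimodal potentials (Corollary 2), and the worst-case mixing exponent under weak dissipativity (Theorem 3). **(4)** We apply these results to posterior sampling (Section 5).

### 1.2 Notations and definitions

A $C^1$ function $\phi$ has *curvature in* $[\mu,L]$ if $\phi-\frac\mu2|\cdot|^2$ and $\frac L2|\cdot|^2-\phi$ are convex. A function $g$ is *$\rho$-weakly convex* if $g+\frac\rho2|\cdot|^2$ is convex. We then set $\partial g(x)=\partial(g+\frac\rho2|\cdot|^2)(x)-\rho x$ and $\partial V=\nabla f+\partial g$. The proximal map is
$$\mathsf{Prox}_{\gamma g}(y)=\arg\min_x\ g(x)+\tfrac1{2\gamma}|x-y|^2 .$$

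The set of critical points is $\mathcal C=\{x:0\in\partial V(x)\}$. The *modes* are the critical points that are local minimizers, and they form the set $\mathcal M$. We write $B^\eta$ for the open $\eta$-neighbourhood of a set $B$, and $d_{TV}(\nu,\nu')=\sup_B|\nu(B)-\nu'(B)|$. The Markov kernel of (3) is $P$.

## 2 Energy barriers of PSGLA and ULA

**Assumption 1.**

(i) $f$ has curvature in $[\mu_f,L_f]$.

(ii) $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and $\rho$-weakly convex, with $\rho_V:=\rho-\mu_f>0$.

(iii) $\gamma L_f\le1$ and $\gamma\rho<1$.

The constants $\mu_f,L_f,\rho$ may have either sign. The potential $V$ is $\rho_V$-weakly convex, so $\rho_V>0$ is necessary for multimodality. Constraints and kinks are allowed in $g$. We write
$$\alpha=1-\gamma\mu_f,\qquad\beta=1-\gamma\rho,\qquad\kappa=1-\tfrac\gamma2(L_f+\rho),$$
so that $\alpha>\beta>0$ and $\kappa>0$.

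**Assumption 2.** $V$ is coercive, $\mathcal C$ is finite, and there are at least two modes.

Fix a mode $a$. Its *barrier* is
$$\Delta=\inf_c\ \sup_{t\in[0,1]}V(c(t))-V(a),$$
where $c$ ranges over continuous curves from $a$ to another mode. Under our assumptions, $0<\Delta<\infty$.

To define the barrier seen by the algorithm, let
$$F=I-\gamma\nabla f,\qquad S(x,\xi)=\mathsf{Prox}_{\gamma g}(F(x)+\xi),\qquad T=S(\cdot,0).$$
A *controlled path* is a sequence $x_{k+1}=S(x_k,\xi_{k+1})$, and its *action* is $\sum_k|\xi_k|^2/(4\gamma)$. Let $U(x,y)$ be the infimum of the action over finite controlled paths from $x$ to $y$ with at least one step. Set
$$H_\gamma=H_\gamma(a)=\min_{b\in\mathcal M\setminus\{a\}}U(a,b).$$

**Proposition 1.** *Under Assumptions 1–2, start (3) at $a$. For $r>0$ small enough, let $\tau$ be the first time at which $X_k\in(\mathcal M\setminus\{a\})^r$. Then $\varepsilon\log\tau\to H_\gamma$ in probability as $\varepsilon\to0$.*

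This is a statement of Freidlin–Wentzell type [2, 6]. Appendix E gives a direct proof that covers non-smooth $g$. Our main concern is the value of $H_\gamma$.

An *escape path* consists of critical points $a=c_0,\dots,c_n=s$ and non-constant, locally absolutely continuous curves $z_1,\dots,z_n:\mathbb R\to\mathbb R^d$ such that:

- $\dot z_i\in\partial V(z_i)$ almost everywhere, $z_i(-\infty)=c_{i-1}$ and $z_i(+\infty)=c_i$;
- $V(s)=V(a)+\Delta$ and $\sum_i\int|\dot z_i|^2\le\Delta$;
- $s$ lies in the closure of a connected component of $\{V<V(s)\}$ that does not contain $a$.

Such a path exists (Lemma 3), and the definition does not involve $\gamma$. Fix one and put
$$Q=\sum_i\int_{\mathbb R}\big\langle(\nabla f\circ z_i)',\dot z_i\big\rangle\,\mathrm dt .$$

**Theorem 1.** *Under Assumptions 1–2,*
$$\Big(1-\tfrac\gamma2(L_f+\rho)\Big)\Delta\ \le\ H_\gamma\ <\ (1-\gamma\mu_f)\,\Delta. \tag{4}$$
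*If $f$ is convex, then also*
$$H_\gamma\le\Delta-\gamma\big(1-\tfrac{\gamma L_f}2\big)Q, \tag{5}$$
*and $Q>0$ unless $\nabla f$ is constant along the escape path.*

Theorem 1 is proved in Appendix C. For convex $f$, it gives $H_\gamma<\Delta$ for every potential and every admissible step. The speed-up is limited: if $\gamma(L_f+\rho)\le1$, then $H_\gamma\ge\Delta/2$, so it is at most quadratic.

*Sketch of the proof of Theorem 1.* A step of action $J$ raises $V$ by at most $J/\kappa$, which gives the lower bound. For the upper bound, we sample the escape path on a regular time grid. The action depends on the offset of the grid, and its error has no evident sign. Its average over offsets, however, is a squared $L^2$ norm involving a moving average of the velocity. Moving averages strictly decrease $L^2$ norms, so some offset beats the continuous path.

**Proposition 2.** *Let $d=1$, $R>0$ and $p<q<1/\gamma$. Let $f(x)=\frac p2x^2$, and let $g(x)=-\frac q2x^2$ on $[-R/2,R/2]$ and $+\infty$ elsewhere. At both modes,*
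$$\Delta=(q-p)R^2/8,\qquad H_\gamma=\big(1-\tfrac\gamma2(p+q)\big)\Delta .$$
*Consequently, if $L_f<\rho$, every ratio $H_\gamma/\Delta$ allowed by (4) occurs.*

Taking $p+q<0$ gives $H_\gamma>\Delta$. Thus a non-convex $f$ can raise the barrier.

ULA is the case $f=V$, $g=0$ of (3). We denote its exponent by $H^{\rm ULA}_\gamma$.

**Theorem 2.** *Let $V$ satisfy Assumption 2 and have curvature in $[-\rho_V,L_V]$. If $\gamma L_V\le1$, then*
$$\Big(1-\frac\gamma2\,\frac{L_V\rho_V}{L_V+\rho_V}\Big)\Delta\ \le\ H^{\rm ULA}_\gamma\ <\ \Delta, \tag{6}$$
*and the factor on the left is optimal. If $V\in C^3$, there are $c,C>0$, depending on $V$, such that for all small $\gamma$,*
$$c\gamma^2\le\Delta-H^{\rm ULA}_\gamma\le C\gamma^2. \tag{7}$$

Theorem 2 is proved in Appendix D. The potentials that saturate (6) are tuned to the step size, so there is no conflict with (7).

**Corollary 1.** *Suppose Assumptions 1–2 hold and $V$ has curvature in $[-\rho_V,L_V]$.*

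*(i) If $\rho\le3\mu_f$, then $H_\gamma<H^{\rm ULA}_{\gamma'}$ for every $\gamma'\le\min(\gamma,1/L_V)$.*

*(ii) If $f$ is convex, $V\in C^3$ and $Q>0$, there is $c>0$ such that $H_\gamma<H^{\rm ULA}_{\gamma'}$ for all small $\gamma$ and all $\gamma'\le c\sqrt\gamma$.*

For (i), note that $\rho_V\le2\mu_f$, so the factor in (6) at step $\gamma'$ exceeds $1-\gamma\mu_f$. For (ii), compare $H_\gamma\le\Delta-\gamma Q/2$ with (7). In both cases, the ratio of the two escape times grows exponentially in $1/\varepsilon$.

## 3 Convergence rates of PSGLA for non-convex potentials

With two modes, the escape exponents determine when the chain forgets its starting mode.

**Corollary 2.** *Under Assumptions 1–2, suppose $\mathcal M=\{a,b\}$. Let $t_\varepsilon=\min\{k:d_{TV}(\delta_aP^k,\delta_bP^k)\le1/2\}$. Then*
$$\varepsilon\log t_\varepsilon\longrightarrow\min\big(H_\gamma(a),H_\gamma(b)\big).$$

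The proof is in Appendix E. We now allow any number of modes and any temperature, under a weak dissipativity condition of the kind used in [1, 5].

**Assumption 3.** There are $m,R>0$ such that $\langle w-w',x-x'\rangle\ge(m-\mu_f)|x-x'|^2$ whenever $w\in\partial g(x)$, $w'\in\partial g(x')$ and $|x-x'|>R$.

**Theorem 3.** *Under Assumptions 1 and 3, PSGLA has a unique invariant law $\nu$, which has a finite first moment. Set*
$$E=\Big(1-\tfrac\gamma2(\mu_f+\rho)\Big)\frac{\rho_VR^2}{8\varepsilon},\qquad n_0=3+\frac1{2\log(\alpha/\beta)}+\frac{8+2\log(\alpha/\beta)}{\log(1+\gamma m/\alpha)} .$$
*For all $\varepsilon>0$, $x\in\mathbb R^d$ and $k\ge0$,*
$$d_{TV}(\delta_xP^k,\nu)\le2\Big(1+\frac1R\int|x-y|\,\nu(\mathrm dy)\Big)\exp\Big(-\frac{k\,e^{-E}}{18\,n_0\,(1+E)^{3/2}}\Big).$$
*For any admissible values of the constants, the statement becomes false if $E$ is replaced by $\theta E$ with a fixed $\theta\in(0,1)$.*

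Theorem 3 is proved in Appendix F by reflection coupling. The rate does not depend on $d$, and $n_0=O(1/\gamma)$ as $\gamma\to0$.

For the diffusion, the corresponding exponent is $\rho_VR^2/(8\varepsilon)$ [5]. The constants in [1] rely on the discrete-time bounds of [7], quoted there with exponent $LR^2/4$ for an $L$-Lipschitz drift at $\varepsilon=1$. For convex $f$, the exponent $E$ is smaller even than the continuous-time one.

## 4 Related works

Recent non-convex guarantees cover difference-of-convex regularizers [8], subgradient schemes [9] and optimization by ULA [10]. Like [1], they are upper bounds that combine a contraction rate with an approximation error. They do not address a gain caused by discretization.

Large deviations for noisy maps go back to Kifer [6] and to the physics literature. Talkner, Hänggi, Freidkin and Trautmann [11] and Reimann and Talkner [12] study escape for one-dimensional maps, including solvable examples and expansions near the continuous-time limit. Proposition 2 and estimate (7) are close in spirit to those computations. Other regimes are treated in [13], where the step of stochastic gradient descent tends to zero, and in [14], which concerns small-step corrections to first passage times. We know of no earlier inequality such as (4) or (6) for general potentials at a fixed step.

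Two tools are borrowed. The noise-free case of inequality (10) below is the usual descent estimate for weakly convex forward-backward splitting, see [15]. The coupling in Appendix F and its Gaussian recursion follow [7, 16, 17]. What Theorem 3 adds is the exponent produced by an expansive proximal step, and its optimality.

## 5 Application to posterior sampling

**Linear inverse problems.** Let $f(x)=|Ax-y|^2/(2\sigma^2)$. This function is convex, so PSGLA lowers every barrier. Moreover,
$$Q=\sigma^{-2}\sum_i\int|A\dot z_i|^2 .$$
Hence $Q>0$ unless the whole escape path lies in $a+\ker A$. Corollary 1(ii) therefore applies to non-injective problems such as inpainting.

The first-order gain has a simple meaning for denoising, where $A=I$ and $\alpha=1-\gamma/\sigma^2$. By (8) below, PSGLA is then exactly
$$X_{k+1}=\mathsf{Prox}_{(\gamma/\alpha)V}\Big(X_k+\sqrt{2\,(\gamma/\alpha)(\varepsilon/\alpha)}\,Z_{k+1}\Big).$$
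This is the fully implicit Langevin scheme at the higher temperature $\varepsilon/\alpha$. The faster exploration thus comes with a bias.

**Plug-and-Play.** We can also compare two algorithms that use the same denoiser $D=\mathsf{Prox}_{\gamma g}$. Take $f=0$. Without its projection term, PnP-ULA [18] with step $\gamma'\le\gamma$ is ULA for the Moreau envelope $g^\gamma$, whose gradient is $(I-D)/\gamma$ and whose curvature lies in $[-\rho/\beta,1/\gamma]$.

We have $g\circ D\le g^\gamma\le g$, and $D$ is continuous with fixed-point set $\mathcal C$. Hence $g$ and $g^\gamma$ have the same modes and barriers. By (6), the exponent of PnP-ULA is at least $(1-\gamma'/(2\gamma))\Delta$, which exceeds $H_\gamma$ for all small $\gamma'$. In this setting, applying the denoiser in full crosses barriers exponentially faster than applying a small fraction of it, as the experiments of [1] suggest.

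## 6 Conclusion

When $f$ is convex, a fixed step strictly lowers every energy barrier of PSGLA. For smooth potentials with $Q>0$, the reduction has first order in the step size, against second order for ULA. The optimal worst-case mixing exponent also falls below that of the diffusion.

These results measure speed, and we do not bound the bias of the invariant law. With three or more modes, we do not claim that every individual target mixes faster, because barriers to returning are lowered as well. Denoisers that are not proximal maps are outside our scope.

# Appendix

Appendices A and B collect deterministic facts. Appendices C and D prove the barrier bounds, and Appendices E and F prove the probabilistic statements. Assumptions 1–2 are in force in Appendices A–E.

## A On controlled paths

The map $F$ is the gradient of a function with curvature in $[0,\alpha]$, so it is $\alpha$-Lipschitz. We have $x'=\mathsf{Prox}_{\gamma g}(y)$ if and only if $y-x'\in\gamma\partial g(x')$, and $\mathsf{Prox}_{\gamma g}$ is $1/\beta$-Lipschitz. Hence
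$$x'=S(x,\xi)\iff\xi\in F(x')-F(x)+\gamma\,\partial V(x'). \tag{8}$$
In particular, the fixed points of $T$ are the critical points.

Concatenating paths shows that $U$ satisfies the triangle inequality. Since $S(x,\xi)=S(y,\xi+F(x)-F(y))$, we can move the starting point of a path from $x$ to $y$ by changing its first control by at most $\alpha|x-y|$. Thus
$$\sqrt{U(y,z)}\le\sqrt{U(x,z)}+\frac{\alpha|x-y|}{2\sqrt\gamma},\qquad U(y,c)\le\frac{\alpha^2|y-c|^2}{4\gamma}\quad(c\in\mathcal C). \tag{9}$$

**Lemma 1.** *Let $x_0,\dots,x_n$ be a controlled path of action $J$, with $V(x_0)<\infty$.*

*(i) There is a continuous curve through $x_0,\dots,x_n$ on which $V\le V(x_0)+J/\kappa$.*

*(ii) $\sum_k|x_{k+1}-x_k|^2\le\frac{2\gamma}\kappa\big(V(x_0)-\min V+2J/\kappa\big)$.*

*Proof.* Consider one step $x'=S(x,\xi)$, and put $\delta=x'-x$. The vector $w=(\xi-\delta)/\gamma-\nabla f(x)$ belongs to $\partial g(x')$. Therefore
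$$f(x')-f(x)\le\langle\nabla f(x),\delta\rangle+\tfrac{L_f}2|\delta|^2,\qquad g(x')-g(x)\le\langle w,\delta\rangle+\tfrac\rho2|\delta|^2 .$$
Adding these inequalities gives
$$V(x')-V(x)\le\frac{\langle\xi,\delta\rangle-\kappa|\delta|^2}\gamma\le\frac{|\xi|^2}{4\gamma\kappa}. \tag{10}$$
Summing the first inequality in (10), with $\langle\xi,\delta\rangle\le\frac\kappa2|\delta|^2+\frac1{2\kappa}|\xi|^2$, proves (ii).

For (i), consider the function
$$y\mapsto f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2\gamma}|y-x|^2+g(y).$$
It is convex, lies above $V$, equals $V(x)$ at $x$, and is minimal at $Tx$. So $V\le V(x)$ on the segment $[x,Tx]$. Continue from $Tx$ to $x'$ along $t\mapsto S(x,t\xi)$, $t\in[0,1]$. By (10), $V\le V(x)+|\xi|^2/(4\gamma\kappa)$ on this arc. Concatenating over all steps proves (i). ∎

**Lemma 2.**

*(i) If $V(x)<\infty$, then $T^kx$ converges to some $c\in\mathcal C$, with $V(c)\le V(x)$ and $U(x,c)=0$.*

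*(ii) If $V(x)<\infty$, then $U(x,b)=0$ for some mode $b$.*

*(iii) There is $r_0>0$ such that $U(x,b)=0$ whenever $b$ is a mode and $|x-b|<r_0$.*

*Proof.* (i) By Lemma 1 and coercivity, the orbit is bounded and its increments tend to zero. Its limit set is therefore connected and consists of fixed points of $T$. As $\mathcal C$ is finite, it is a single point $c$. Lower semicontinuity gives $V(c)\le V(x)$, and (9) gives $U(x,c)=0$.

(ii) Let $c$ be as in (i). If $c$ is not a mode, choose $y_j\to c$ with $V(y_j)<V(c)$. Along a subsequence, the orbits of the $y_j$ have a common limit $c'$, and $V(c')<V(c)$. By (9), $U(c,c')=0$. Repeating this argument, we reach a mode after finitely many steps.

(iii) Since $\mathcal C$ is finite, $b$ is a strict local minimizer. Choose a closed ball around $b$ that contains no other critical point and on whose boundary $V\ge V(b)+e_0$, with $e_0>0$. For $x$ close to $b$, the sequence $b,Tx,T^2x,\dots$ is a controlled path of action less than $\kappa e_0$. By Lemma 1(i) it stays in the ball, so it converges to $b$. Now use (9). ∎

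The same ball shows that $\Delta>0$. Weak convexity bounds $V$ on the segment between two modes, so $\Delta<\infty$.

## B Existence of an escape path

We use the following standard facts on gradient flows of proper, lower semicontinuous, $\rho_V$-weakly convex functions [19, Theorems 2.4.15 and 4.0.4]. From each $y$ with $V(y)<\infty$ there starts a unique locally absolutely continuous solution of $\dot x\in-\partial V(x)$. It satisfies
$$V(x(t))+\int_0^t|\dot x|^2=V(y),$$
and two solutions satisfy $|x(t)-\tilde x(t)|\le e^{\rho_Vt}|x(0)-\tilde x(0)|$.

It follows that a solution on a half-line along which $V$ is bounded converges to a critical point at its infinite end. Indeed, $\int|\dot x|^2<\infty$, so every limit point is stationary by continuity of the flow. The limit set is connected and $\mathcal C$ is finite.

**Lemma 3.** *An escape path exists. Its endpoint $s$ satisfies $U(s,b)=0$ for some mode $b\ne a$.*

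*Proof.* Put $h=V(a)+\Delta$.

*Step 1: the components of $\{V<h\}$.* Suppose $V(x)<h$, $V(y)<h$ and $\frac{\rho_V}2|x-y|^2\le h-V(x)$. Weak convexity then gives $V<h$ on $[x,y]$. Hence the connected components of $\{V<h\}$ are polygonally connected, and they are open and closed relative to $\{V<h\}$.

A minimizer of $V$ over the closure of a component lies in that component and is a mode. So there are finitely many components. Let $W$ be the one containing $a$.

The function $V$ is continuous on each segment of its domain, so its maximum along a polygonal line in $W$ is less than $h$. By the definition of $\Delta$, $W$ contains no mode other than $a$. Points of $\overline W\setminus W$ have $V=h$ and are limits of lower points, so they are not modes either.

*Step 2: the saddle.* The compact set $\{V\le h\}$ is the union of the closures of the components and finitely many modes. Suppose that $\overline W$ meets no other closure. Then, for small $\eta$, the set $W^\eta$ contains no mode other than $a$, and its boundary is disjoint from $\{V\le h\}$. By lower semicontinuity, the minimum of $V$ on this boundary exceeds $h$. Every curve from $a$ to another mode crosses the boundary, which contradicts the definition of $\Delta$.

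So there is $s\in\overline W\cap\overline{W'}$ for another component $W'$. By relative closedness, $V=h$ on $\overline W\cap\overline{W'}$. The flow preserves $W$ and $W'$, hence also this intersection. The solution starting at $s$ therefore has constant energy, and $s\in\mathcal C$.

*Step 3: descending to $a$.* Let $c\in\mathcal C\cap\overline W$ with $c\ne a$. There are $y_j\in W$ with $y_j\to c$ and $V(y_j)<V(c)$. Choose a closed ball around $c$ that contains no other critical point.

The solution from $y_j$ stays in $W$ and converges to a critical point other than $c$. It therefore reaches the boundary of the ball at a first time $t_j$, and $t_j\to\infty$ by continuity of the flow. Shift time by $t_j$. The shifted solutions satisfy $\int|\dot x|^2\le V(c)-\min V$, so a subsequence converges locally uniformly on $\mathbb R$.

The limit $x$ is a solution in $\overline W$ with $V\le V(c)$. It lies in the ball for $t\le0$ and on its boundary at $t=0$. Thus $x(-\infty)=c$, and $c'=x(+\infty)$ is a critical point in $\overline W$ with
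$$0<\int_{\mathbb R}|\dot x|^2\le V(c)-V(c').$$
Starting from $s$ and repeating this construction, we reach $a$ after finitely many steps. Reversing time gives an escape path.

*Step 4: leaving the saddle.* Take $y_j\in W'$ with $y_j\to s$. By Lemma 2(ii), along a subsequence there is a fixed mode $b$ with $U(y_j,b)=0$. Lemma 1(i) gives $b\in W'$, so $b\neq a$. Finally, (9) gives $U(s,b)=0$. ∎

## C Proofs of Theorem 1 and Proposition 2

**Lower bound in (4).** Apply Lemma 1(i) to a controlled path of action $J$ from $a$ to another mode. It gives $\Delta\le J/\kappa$.

**Upper bound in (4).** Let $z=z_i$ be one curve of the escape path, and put $w=(F\circ z)'$. Write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$. For a mesh $\ell>0$, define
$$\xi(t)=F(z(t))-F(z(t-\ell))+\gamma\dot z(t)=(w*\mathbf 1_{[0,\ell]})(t)+\gamma\dot z(t).$$
By (8), for almost every $t\in[0,\ell)$, the sequence $(z(t+k\ell))_{k\in\mathbb Z}$ is a controlled path with controls $\xi(t+k\ell)$. Its limits are $c_{i-1}$ and $c_i$. Truncating it and using (9) shows that its action is at least $U(c_{i-1},c_i)$. Averaging over $t$ yields
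$$U(c_{i-1},c_i)\le\frac1\ell\int_0^\ell\sum_{k\in\mathbb Z}\frac{|\xi(t+k\ell)|^2}{4\gamma}\,\mathrm dt=\frac{\|\xi\|^2}{4\gamma\ell}\le\frac{\big(\|w*\mathbf 1_{[0,\ell]}\|+\gamma\|\dot z\|\big)^2}{4\gamma\ell}. \tag{11}$$

The Fourier transform of $\mathbf 1_{[0,\ell]}$ has modulus less than $\ell$ away from the origin. Also $\|w\|\le\alpha\|\dot z\|$ and $\dot z\ne0$. Plancherel's theorem therefore gives
$$\|w*\mathbf 1_{[0,\ell]}\|<\ell\alpha\|\dot z\|.$$
With $\ell=\gamma/\alpha$, inequality (11) becomes $U(c_{i-1},c_i)<\alpha\|\dot z_i\|^2$. Summing over $i$ and using Lemma 3 gives $H_\gamma<\alpha\Delta$.

**Proof of (5).** Put $v=(\nabla f\circ z)'$, so that $w=\dot z-\gamma v$. For convex $f$, cocoercivity gives $\langle v,\dot z\rangle\ge0$ and $|v|^2\le L_f\langle v,\dot z\rangle$ almost everywhere. Hence $Q\ge0$, with equality only if $v=0$ on every curve. Moreover,
$$\|w\|^2\le\|\dot z\|^2-\gamma(2-\gamma L_f)\int\langle v,\dot z\rangle .$$
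With $\ell=\gamma$, the right side of (11) is at most $\frac12(\|w\|^2+\|\dot z\|^2)$. Summing over $i$ proves (5). ∎

**Proof of Proposition 2.** Assumption 1 holds with $\mu_f=L_f=p$ and $\rho=q$. The critical points are $0$ and the two modes $\pm R/2$, which gives $\Delta$.

Let $x_k=(\beta/\alpha)^kR/2$. By (8), this is a controlled path with
$$\xi_{k+1}=\beta x_{k+1}-\alpha x_k=-(\alpha^2-\beta^2)x_k/\alpha .$$
It converges to $0$, and its action is
$$\frac{\alpha^2-\beta^2}{4\gamma}\cdot\frac{R^2}4=\big(1-\tfrac\gamma2(p+q)\big)\Delta .$$
By Lemma 2(ii) and symmetry, $U(0,-R/2)=0$. This proves the upper bound, and (4) gives the matching lower bound. For the last assertion, let $p$ range over $[\mu_f,L_f]$ and $q$ over $(p,\rho]$. ∎

## D Proof of Theorem 2

Here $T=I-\gamma\nabla V$ and $S(x,\xi)=Tx+\xi$.

**The barrier is lowered.** Sample a curve $z=z_i$ of the escape path with mesh $\gamma$. The controls are now
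$$\xi(t)=z(t)-z(t-\gamma)+\gamma\dot z(t-\gamma).$$
Let $\psi$ be the unitary Fourier transform of $\dot z$. Averaging as in (11) gives
$$U(c_{i-1},c_i)\le\tfrac12\big(\gamma^{-2}\|\dot z*\mathbf 1_{[0,\gamma]}\|^2+\|\dot z\|^2\big)=\|\dot z\|^2-\frac12\int\Big(1-\frac{\sin^2(\gamma\omega/2)}{(\gamma\omega/2)^2}\Big)|\psi(\omega)|^2\,\mathrm d\omega .$$
The last integral is positive. By Fatou's lemma, it is at least $c\gamma^2$ for small $\gamma$. Summing over $i$ proves the upper bound in (6) and the lower bound in (7).

**A criterion for lower bounds.** Let $\mathcal R_J$ be the set of endpoints of controlled paths from $a$ with action at most $J$. If $\mathcal R_J$ contains another mode, then
$$V(a)+\Delta\le\sup_{x\in\mathcal R_J}V(Tx)\le\sup_{x\in\mathcal R_J}\Big(V(x)-\tfrac\gamma2|\nabla V(x)|^2\Big). \tag{12}$$
The second inequality is the descent lemma. For the first, take a path $(x_k)$ of action at most $J$ to that mode. Join $Tx_k$ to $T^2x_k$ by a segment, on which $V\le V(Tx_k)$. Then join $T^2x_k$ to $Tx_{k+1}$ by $t\mapsto T(S(x_k,t\xi_{k+1}))$, and note that $S(x_k,t\xi_{k+1})\in\mathcal R_J$. The resulting curve connects the two modes.

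For a step $x'=S(x,\xi)$, we write
$$\delta=x'-x,\qquad u=\gamma\nabla V(x),\qquad u'=\gamma\nabla V(x'),\qquad e=u'-u,$$
so that $\xi=\delta+u$.

**Lower bound in (6).** Set
$$p=\gamma L_V\le1,\qquad q=\gamma\rho_V,\qquad\kappa_V=1-\frac{pq}{2(p+q)},\qquad\theta=\frac p{p+q-pq}\in(0,1].$$
These satisfy $\theta+\frac p{p+q}=2\kappa_V\theta$. The function $\gamma V+\frac q2|\cdot|^2$ is convex with $(p+q)$-Lipschitz gradient. The standard inequality for such functions [20, Theorem 2.1.5] reads
$$\gamma\big(V(x')-V(x)\big)\le\langle u',\delta\rangle+\frac q2|\delta|^2-\frac{|e+q\delta|^2}{2(p+q)} .$$
Let $\mathcal E=V-\frac{\theta\gamma}2|\nabla V|^2$. Subtract $\frac\theta2(|u'|^2-|u|^2)$ and substitute $u=\xi-\delta$, $u'=u+e$. This gives
$$\gamma\big(\mathcal E(x')-\mathcal E(x)\big)\le\langle\xi,\delta-\theta e\rangle-\kappa_V|\delta|^2+2\kappa_V\theta\langle\delta,e\rangle-\frac12\Big(\theta+\frac1{p+q}\Big)|e|^2 .$$
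Since $p\le1$, we have $\frac12(\theta+\frac1{p+q})\ge\kappa_V\theta\ge\kappa_V\theta^2$. Hence
$$\gamma\big(\mathcal E(x')-\mathcal E(x)\big)\le\langle\xi,\delta-\theta e\rangle-\kappa_V|\delta-\theta e|^2\le\frac{|\xi|^2}{4\kappa_V}.$$
Thus $\mathcal E\le V(a)+J/\kappa_V$ on $\mathcal R_J$. As $\theta\le1$, criterion (12) gives $H^{\rm ULA}_\gamma\ge\kappa_V\Delta$.

**Optimality.** Let $d=1$ and $v_0=(2\kappa_V-1)/\gamma>0$. Let $v$ be the continuous $1$-periodic function with $v(0)=v_0$ that has slope $L_V$ on $[0,\rho_V/(L_V+\rho_V)]$ and slope $-\rho_V$ on the rest of $[0,1]$. Its mean is $\kappa_V/\gamma$. For $n\in\mathbb N$, put $s=n+v_0/\rho_V$ and
$$V'(x)=\begin{cases}v_0+L_Vx,&x\le0,\\ v(x),&0\le x\le n,\\ v_0-\rho_V(x-n),&n\le x\le s.\end{cases}$$
Extend $V$ symmetrically about $s$. The mode $a=-v_0/L_V$ has barrier $\Delta=n\kappa_V/\gamma+O(1)$. The path $a,0,1,\dots,n,s$ has action
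$$n\frac{(1+\gamma v_0)^2}{4\gamma}+O(1)=\frac{n\kappa_V^2}\gamma+O(1).$$
By Lemma 2(ii) and symmetry, $U(s,b)=0$ for the other mode $b$. So $H^{\rm ULA}_\gamma/\Delta\to\kappa_V$ as $n\to\infty$.

**Upper bound in (7).** Below, $C$ denotes constants independent of $\gamma$. Consider a controlled path from $a$ of action $J\le\Delta$. Here $\kappa\ge1/2$, so Lemma 1 confines the path to a ball independent of $\gamma$ and gives $\sum_k|\delta_k|^2\le C\gamma$. In particular $|u_k|\le C\gamma$. Since $u=\xi-\delta$, we also have $\sum_k|u_k|^2\le C\gamma$.

Let $\tilde{\mathcal E}=V-\frac\gamma4|\nabla V|^2$. We combine the identity
$$|\xi|^2-|\delta-u'|^2=2\langle\delta,u+u'\rangle+|u|^2-|u'|^2$$
with the trapezoid rule for $V(x')-V(x)$, and obtain
$$\tilde{\mathcal E}(x')-\tilde{\mathcal E}(x)\le\frac{|\xi|^2-|\delta-u'|^2}{4\gamma}+C|\delta|^3 .$$
Now $|\delta|^3\le4|\delta-u'|^3+4|u'|^3\le C|\delta-u'|^2+C\gamma|u'|^2$. For small $\gamma$, the first of these terms is absorbed by the negative term above. Summing over the path gives $\tilde{\mathcal E}\le V(a)+J+C\gamma^2$ on $\mathcal R_J$. Apply (12) and let $J\downarrow H^{\rm ULA}_\gamma$, which is possible because $H^{\rm ULA}_\gamma<\Delta$. ∎

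## E Proofs of Proposition 1 and Corollary 2

Write $H=H_\gamma(a)>0$. Take $r\le r_0$, with $r_0$ from Lemma 2(iii), and let $0<\eta\le\min(1,r)$. The chain is a controlled path with $\xi_k=\sqrt{2\gamma\varepsilon}Z_k$. The action of any $N$ prescribed steps has the law of $\frac\varepsilon2\chi^2_{Nd}$. For fixed $N$ and $J>0$, therefore,
$$\mathbb P(\text{their action is at least }J)=e^{-(J+o(1))/\varepsilon}. \tag{13}$$

**Step 1: confinement.** Put
$$J'=\Big(\sqrt{H+2}+\frac\alpha{2\sqrt\gamma}\Big)^2,\qquad K=\Big\{V\le\max_{\mathcal C}V+J'/\kappa\Big\}.$$
Consider a controlled path $x_0,\dots,x_N$ with $x_0\in\mathcal C^\eta$ and action at most $H+2$. After moving $x_0$ to the nearest critical point, its action is at most $J'$. By Lemma 1(i), $x_1,\dots,x_N\in K$.

Since $|Tx_k-x_{k+1}|\le|\xi_{k+1}|/\beta$, Lemma 1(ii) bounds $\sum_{k=1}^{N-1}|Tx_k-x_k|^2$ independently of $N$. On the compact set $K\setminus\mathcal C^\eta$, the function $|Tx-x|$ is bounded away from zero. So for $N=N(\eta)$ large enough, one of $x_1,\dots,x_N$ lies in $\mathcal C^\eta$.

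Let $n_\varepsilon=\lceil e^{(H+1)/\varepsilon}\rceil$. Let $\Omega_1$ be the event that every block of $N$ steps starting by time $n_\varepsilon$ has action at most $H+2$. By (13), $\mathbb P(\Omega_1)\to1$. On $\Omega_1$, a chain started in $\mathcal C$ stays in $K$ up to time $n_\varepsilon$, and each visit to $\mathcal C^\eta$ in that period is followed by another within $N$ steps.

**Step 2: following a control.** For each $\delta>0$ there is $N'$ such that, for small $\varepsilon$ and all $x\in K$,
$$\mathbb P_x(X_{N'}\in\mathcal M^\eta)\ge e^{-\delta/\varepsilon},\qquad\mathbb P_x\big(X_{N'}\in(\mathcal M\setminus\{a\})^\eta\big)\ge e^{-(H+\delta)/\varepsilon}. \tag{14}$$

Indeed, by Lemma 2(ii), each $x\in K$ has a controlled path to a mode with action less than $\delta/2$. It also has one to a mode other than $a$ with action less than $H+\delta/2$. Changing the first control extends these paths to a neighbourhood of $x$. By compactness, and after appending zero controls, all the paths have a common length $N'$.

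The endpoint is a Lipschitz function of the controls, uniformly in $x$. So there is a centred ball $B\subset\mathbb R^{dN'}$ such that perturbing the controls by an element of $B$ moves the endpoint by less than $\eta$. If the control vector $\xi$ has action $J$, symmetry of $B$ and Jensen's inequality give
$$\mathbb P(\sqrt{2\gamma\varepsilon}Z\in\xi+B)\ge e^{-J/\varepsilon}\,\mathbb P(\sqrt{2\gamma\varepsilon}Z\in B).$$
The last factor tends to one, which proves (14).

**Step 3: upper bound on $\tau$.** Let $\delta<1/2$ and $n=\lceil e^{(H+2\delta)/\varepsilon}\rceil$. By (14) and the Markov property,
$$\mathbb P(\tau>n)\le\mathbb P(\Omega_1^c)+\big(1-e^{-(H+\delta)/\varepsilon}\big)^{\lfloor n/N'\rfloor}\longrightarrow0 .$$

The first bound in (14) has a similar consequence. Fix $\delta'>0$ and put $m_\varepsilon=\lceil e^{\delta'/\varepsilon}\rceil$. Let $\Omega_2$ be the event that every interval $(k,k+m_\varepsilon]\subset[0,n_\varepsilon]$ contains a visit to $\mathcal M^\eta$. Applying (14) with $\delta'/2$ and taking a union bound over $k$ shows that $\mathbb P(\Omega_2)\to1$.

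**Step 4: lower bound on $\tau$.** Let $q=|\mathcal C|$, $0<\delta<H/3$ and $\delta'=\delta/q$. Suppose that $\Omega_1\cap\Omega_2$ holds and $\tau\le e^{(H-3\delta)/\varepsilon}$.

Let $\sigma_0$ be the last time before $\tau$ at which the chain is within $\eta$ of $a$. On $\Omega_2$, we have $\tau\le\sigma_0+m_\varepsilon$. Given $\sigma_i$, let $\tau_i$ be the minimum of $\tau$ and the time of the next visit to $\mathcal C^\eta$. On $\Omega_1$, we have $\tau_i\le\sigma_i+N$.

If $\tau_i<\tau$, then $X_{\tau_i}$ is within $\eta$ of a critical point that has not yet been used. Let $\sigma_{i+1}$ be the last time before $\tau$ at which the chain is within $\eta$ of that point. This procedure selects at most $q$ pieces $(X_k)_{\sigma_i\le k\le\tau_i}$.

Concatenate the pieces, changing the first control of each by at most $2\alpha\eta$. The result is a controlled path from $a$ to $X_\tau$. By Lemma 2(iii), its action is at least $H$. If $J$ is the total action of the original pieces, it follows that
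$$\sqrt H\le\sqrt J+\alpha\eta\sqrt{q/\gamma}.$$
Choosing $\eta$ small from the outset, we get $J\ge H-\delta$.

Thus the steps in $\bigcup_i(\sigma_i,\sigma_i+N]$, of which there are at most $qN$, have action at least $H-\delta$. There are at most $2q\,e^{(H-3\delta)/\varepsilon}m_\varepsilon^q$ choices for the sequence $(\sigma_i)$. By (13) and a union bound, the event under consideration has probability at most $e^{-(\delta+o(1))/\varepsilon}$. This proves Proposition 1. ∎

**Proof of Corollary 2.** We may assume $H=H_\gamma(a)\le H_\gamma(b)$. Fix a small $\delta>0$.

For the upper bound, start two copies in $K$. By (14), we can couple them so that both are within $\eta$ of $b$ after $N'$ steps with probability at least $e^{-(H+\delta)/\varepsilon}$. Their next Gaussian inputs to the proximal map then have means at most $2\alpha\eta$ apart. For $\eta$ small and $\varepsilon\to0$, these inputs can be made equal with probability at least $e^{-\delta/\varepsilon}$. By Step 1, the copies started at $a$ and $b$ stay in $K$ up to time $n_\varepsilon$ with probability tending to one. Repeating the attempt gives $t_\varepsilon\le e^{(H+3\delta)/\varepsilon}$ for small $\varepsilon$.

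For the lower bound, let $n=\lfloor e^{(H-\delta)/\varepsilon}\rfloor$. If $t_\varepsilon\le n$, the two copies can be coupled to agree from time $n$ onwards with probability at least $1/2$. Choose $\delta'<H-\delta$. On $\Omega_2$, the first copy visits $\{a,b\}^\eta$ during $(n,2n]$. So with probability at least $1/2-o(1)$, one of the copies has reached the other mode by time $2n$. For small $\varepsilon$, this contradicts Proposition 1. ∎

## F Proof of Theorem 3

Set $\Lambda=\alpha/\beta>1$, $\chi=1+\gamma m/\alpha$ and $\varsigma^2=2\gamma\varepsilon$. Let $r$ and $r'$ be the distances between two copies before and after one step. Let $\zeta$ be a standard real Gaussian variable, with distribution function $\Phi$.

**Synchronous steps.** Use the same noise for both copies. The inputs to the proximal map are at most $\alpha r$ apart. If $r'>R$, the optimality condition and Assumption 3 give $(\alpha+\gamma m)r'\le\alpha r$. Hence
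$$r'\le\max(R,r/\chi). \tag{15}$$

**Reflected steps.** Realize the two Gaussian inputs as the values at time $\varsigma^2$ of mirror-coupled Brownian motions that coalesce when they meet. Their distance evolves as $D+2B_t$ absorbed at zero, where $D\le\alpha r$ and $B$ is a real Brownian motion. By the reflection principle, absorption does not change the expectation of an odd function. Since the proximal map is $1/\beta$-Lipschitz, every odd non-decreasing $\phi$ of at most linear growth satisfies
$$\mathbb E\phi(r')\le\mathbb E\phi\big((\alpha r+2\varsigma\zeta)/\beta\big).$$

Taking $\phi(r)=r$ gives $\mathbb Er'\le\Lambda r$. Taking $\phi_s(r)=2\Phi(r/(2s))-1$, with $\phi_0=\operatorname{sign}$, gives
$$\mathbb E\phi_s(r')\le\phi_{s'}(r),\qquad s'^2=(\beta^2s^2+\varsigma^2)/\alpha^2 .$$
By iteration, after $n$ reflected steps the copies differ with probability at most $\phi_{s_n}(r)$, where
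$$s_n^2=\frac{\varsigma^2(1-\Lambda^{-2n})}{\alpha^2-\beta^2},\qquad\text{so that}\qquad\frac{R^2}{8s_n^2}=\frac E{1-\Lambda^{-2n}} .$$

Let $n$ be the least integer with $\Lambda^{2n}\ge1+E$. Then $R/(2s_n)\le\sqrt{2(1+E)}$. We use the bound $1-\Phi(z)\ge e^{-z^2/2}/(\sqrt{2\pi}(1+z))$ for $z\ge0$. It shows that copies at distance at most $R$ coalesce within $n$ reflected steps with probability at least
$$p=\frac{e^{-E}}{9\sqrt{1+E}} .$$

**One round.** Let $n'$ be the least integer with $\chi^{-n'}\Lambda^n\le p/4$. A round consists of $n'$ synchronous steps, then $n$ reflected steps, then $n'$ synchronous steps. Since $\Lambda^n\le\Lambda\sqrt{1+E}$,
$$n\le1+\frac E{2\log\Lambda},\qquad n'\le1+\frac{\log(36\Lambda)+2E}{\log\chi}.$$
So a round has length $n_*=n+2n'\le n_0(1+E)$.

Let $\omega(r)=\mathbf 1_{r>0}\max(1,r/R)$. Let $r_0>0$ be the initial distance, and let $r_1,r_2,r_3$ be the distances after the three phases. By (15),
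$$r_1\le\max(R,r_0/4),\qquad\omega(r_3)\le\mathbf 1_{r_2>0}+\chi^{-n'}r_2/R .$$
Therefore
$$\mathbb E\omega(r_3)\le\mathbb P(r_2>0)+\tfrac p4\,\omega(r_0).$$
If $r_0\le4R$, then $r_1\le R$ and $\mathbb P(r_2>0)\le(1-p)\omega(r_0)$. Otherwise, $\mathbb P(r_2>0)\le1\le\omega(r_0)/4$. In both cases,
$$\mathbb E\omega(r_3)\le(1-p/2)\,\omega(r_0). \tag{16}$$
This also holds for $r_0=0$, since equal copies remain equal.

**Conclusion.** The kernel $P$ preserves finite first moments and is $\Lambda$-Lipschitz for the Wasserstein distance $\mathbf W_1$. As $r\le R\,\omega(r)$, inequality (16) shows that $(\delta_xP^{jn_*})_j$ is Cauchy in $\mathbf W_1$, and that $\mathbf W_1(\delta_xP^{jn_*},\delta_xP^{jn_*+1})\to0$. The limit $\nu$ is therefore invariant and has a finite first moment.

Start one copy at $x$ and the other from $\nu$. Since $\mathbf 1_{r>0}\le\omega(r)\le1+r/R$,
$$d_{TV}(\delta_xP^k,\nu)\le(1-p/2)^{\lfloor k/n_*\rfloor}\Big(1+\frac1R\int|x-y|\,\nu(\mathrm dy)\Big).$$
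This gives the stated bound, and also the uniqueness of $\nu$.

For optimality, take the example of Proposition 2 with $f(x)=\frac{\mu_f}2x^2$ and $g(x)=-\frac\rho2x^2$ on $[-R/2,R/2]$. Assumption 3 holds for every $m$, because the domain has diameter $R$. Both modes have $H_\gamma=\varepsilon E$, so Corollary 2 gives $t_\varepsilon=e^{(1+o(1))E}$. The bound with $\theta E$ in place of $E$ would give $t_\varepsilon\le e^{(\theta+o(1))E}$, a contradiction. ∎
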